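# One Fixed Hypothetical Observation: A Short Proof of Uniform Consistency for Object-Flow Machine Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Integrated variance reduction (IVR) chooses each experiment to maximize the expected decrease in the integrated posterior variance. Ozaki, Kaizu, and Takahashi (2026) proved that IVR is uniformly consistent for correctly specified Object-Flow Machine Learning (OFML) models, whose posteriors can be non-Gaussian. Their proof propagates Lipschitz constants through protocol graphs, bounds the gain by posterior covariances, and establishes equicontinuity of the posterior moments. We give a short proof that needs none of these estimates. We fix one hypothetical observation and adjoin it to the data at every time. In the limit, this observation improves no prediction. The limiting prediction error is then orthogonal to itself, so it is zero. Lévy's upward theorem turns this fact into both uniform conclusions at once. The proof covers the full theorem and uses only textbook facts about real-valued conditional expectations.

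## 1 Introduction

A greedy experimental design looks only one observation ahead. It could therefore neglect part of the input space forever. A consistency theorem shows that this does not prevent learning.

Ozaki et al. (2026, Theorem 5.5) obtained such a theorem for OFML, which builds a surrogate model by composing shared modules along experimental protocols. Under IVR, the largest posterior variance and the largest error of the posterior mean both tend to zero almost surely. Their proof uses seven lemmas. Most of the work controls how the random posterior moments vary with the input, simultaneously for all times.

We show that this control is unnecessary. It suffices to prove, for one input $x$ at a time, that the infinite data sequence determines the response $f(x)$. To do so, we draw a single observation $y=f(x)+\varepsilon$ and never reveal it to the policy. Let $r$ be the error in predicting $f(x)$ from all the real data. Because the IVR gain vanishes, revealing $y$ would not change this prediction. Hence $r$ is orthogonal to $r+\varepsilon$, which can be computed from the data and $y$. It is also orthogonal to the independent noise $\varepsilon$. Thus $r=0$.

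This paper has two contributions:

1. We prove the theorem of Ozaki et al. by this orthogonality argument. The proof has no covariance bound, modulus of continuity, covering argument, or sum over graph paths.
2. The same proof shows that the whole posterior concentrates at the true response, in mean square for the uniform norm. It also shows that the Lipschitz conditions and the semicontinuity and measurability assumptions on the gain can be omitted.

## 2 Related Work

**Consistency for Gaussian processes.** IVR is the variance criterion of Cohn et al. (1996) and belongs to the stepwise uncertainty reduction policies. Bect et al. (2019) proved consistency for many such policies under Gaussian-process priors, and Stange and Ginsbourger (2024) treated vector outputs. These works show that the gain vanishes, pass to a limiting Gaussian measure, and verify that zero gain forces zero uncertainty. We owe this overall plan and the telescoping argument of our first step to Bect et al. Orthogonality to a noisy hypothetical observation also appears in the analysis of their examples. Our passage to the limit is different. We keep the same hypothetical observation at all times, so we need no continuity of the gain as a function of the posterior.

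**Consistency without Gaussianity.** The closest work is Ozaki et al. (2026), which contains the only earlier proof of their theorem that we know. That proof bounds the gain from below through the best affine predictor. It then shows that a large variance at one point produces large covariances on a ball. A separate equicontinuity argument gives uniform limits of the first two posterior moments. We retain their formulation in terms of a posterior on continuous functions and replace these three arguments.

**Doob's argument.** Doob (1949) derived posterior consistency from martingale convergence when the data determine the parameter. Miller (2018) gives a detailed account for independent, identically distributed observations. Our last step is Doob's argument applied to squared distances, and we prove it in full. That argument does not show that an adaptive design determines the parameter. Lemma B.4 supplies this fact.

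## 3 Problem Setting

We recall the model of Ozaki et al. (2026). There are finitely many target protocols. Protocol $p$ is a finite directed acyclic graph with a compact Euclidean input set $\mathcal X_p$. The disjoint union $\mathcal X:=\bigsqcup_p\mathcal X_p$ over the target protocols is compact and metrizable. We write $C(\mathcal X)$ for the separable Banach space of continuous real functions on $\mathcal X$, with the uniform norm $\|\cdot\|_\infty$.

A node of operation type $\tau$ applies a module $h_\tau(\cdot;\theta_\tau)$ to its own input coordinates and the outputs of its parents. The terminal node returns a scalar. For $\theta=(\theta_\tau)_\tau$, these terminal outputs define a function $f_\theta:\mathcal X\to\mathbb R$.

The true response is a random function $f$ on $\mathcal X$. Starting from source data $\mathcal D_0$, a policy chooses points $x_t\in\mathcal X$ and observes $y_t=f(x_t)+\varepsilon_t$. Set

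$$
\mathcal F_t:=\sigma(\mathcal D_0,x_1,y_1,\ldots,x_t,y_t),\qquad
\mathcal F_\infty:=\sigma\Bigl(\bigcup_{t\ge0}\mathcal F_t\Bigr).
$$

**Assumption 3.1 (Observation Noise).** There is $\xi^2>0$ such that each $\varepsilon_t$ has law $\mathcal N(0,\xi^2)$ conditionally on $(f,\mathcal F_{t-1},x_t)$.

The surrogate model uses the same noise variance. Let $\Pi_t$ be its parameter posterior at time $t$. We write $\mu_t(x)$ and $k_t(x,z)$ for the mean and covariance of $f_\theta$ under $\Pi_t$, and we set $s_t^2(x):=k_t(x,x)$.

## 4 Theoretical Analysis

### 4.1 Uniform Consistency under IVR

Let $\nu$ be a finite Borel measure on $\mathcal X$ with full support, meaning that no nonempty open set is $\nu$-null. Given the data at time $t$ and a candidate $x$, draw $\theta\sim\Pi_t$ and then $y^x\sim\mathcal N(f_\theta(x),\xi^2)$. Write $\mathbb E_{t,x}$ and $\operatorname{Var}_{t,x}$ for moments in this hypothetical experiment. The integrated variance and the IVR gain are

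$$
V_t:=\int s_t^2(z)\,\nu(\mathrm dz),\qquad
\Delta_t(x):=V_t-\mathbb E_{t,x}\int\operatorname{Var}_{t,x}\bigl(f_\theta(z)\mid y^x\bigr)\,\nu(\mathrm dz).
\tag{1}
$$

The law of total variance gives $0\le\Delta_t(x)\le V_t$.

**Assumption 4.1 (Approximate IVR Maximization).** Each $x_{t+1}$ is $\mathcal F_t$-measurable, and

$$
\Delta_t(x_{t+1})\ge\sup_{x\in\mathcal X}\Delta_t(x)-\eta_t
$$

for random tolerances $\eta_t\ge0$ that tend to zero in probability.

**Assumption 4.2 (Correct Specification).** There is a random parameter $\boldsymbol\theta$ with $f=f_{\boldsymbol\theta}$ almost surely. Each $\Pi_t$ is a regular conditional distribution of $\boldsymbol\theta$ given $\mathcal F_t$.

**Assumption 4.3 (Continuity and Integrability).** Every module is continuous in its input. The map $\theta\mapsto f_\theta$ into $C(\mathcal X)$ is Borel measurable, and $\mathbb E\|f\|_\infty^2<\infty$.

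**Theorem 4.4 (Uniform Consistency of OFML).** *If Assumptions 3.1 and 4.1–4.3 hold, then with probability one,*

$$
\|s_t^2\|_\infty\to0,\qquad\|\mu_t-f\|_\infty\to0.
$$

Assumptions 3.2 and 5.1–5.4 of Ozaki et al. imply ours, because Lipschitz modules are continuous and almost-sure convergence implies convergence in probability. Theorem 4.4 therefore contains their Theorem 5.5.

**Proof outline.** We prove a statement about an arbitrary random continuous function (Theorem B.2) in three steps. First, the expected gain at each fixed input tends to zero (Lemma B.3). Second, one fixed hypothetical observation shows that the data determine the response at that input (Lemma B.4). Third, Lévy's theorem for the real variables $\|f-h\|_\infty^2$, with $h\in C(\mathcal X)$ fixed, gives both conclusions.

**Remark 4.5.** The experiments of Ozaki et al. maximize a lower bound on the gain, and their Proposition D.2 extends the theorem to that rule. Appendix D recovers this extension. The proof of Theorem 4.4 does not use it.

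## 5 Conclusion

We gave a short proof of the uniform consistency of OFML under IVR. The policy is used only to show that the data determine each value $f(x)$. Uniformity then follows from the separability of $C(\mathcal X)$. The protocol graphs are used only to show that $f$ is continuous. Like the original theorem, the result concerns exact, correctly specified posteriors and gives no convergence rate.

## Overview of the Appendix

Appendix A states the standard facts that we use and unpacks the definition of the gain. Appendix B contains the main argument, and Appendix C applies it to OFML. Appendix D treats the lower-bound rule.

## A Notation and Setup

Here $\mathcal X$ can be any compact metric space. Let $f$ be a random element of $C(\mathcal X)$ with $\mathbb E\|f\|_\infty^2<\infty$. Let $\Pi_t^f$ be a regular conditional distribution of $f$ given $\mathcal F_t$. We discard the null set on which some $\Pi_t^f$ has an infinite second moment. We define $\mu_t$, $k_t$, $s_t^2$, $V_t$, and $\Delta_t$ as before, with $g\sim\Pi_t^f$ in place of $f_\theta$. The norm of $L^2=L^2(\mathbb P)$ is written $\|\cdot\|_2$.

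**Standard facts.** We use two facts about an integrable real variable $U$ and a filtration $(\mathcal G_t)$ that generates $\mathcal G_\infty$ (Williams, 1991, Sections 12.1, 13.4, 13.7, and 14.2).

- *Lévy's upward theorem.* We have $\mathbb E[U\mid\mathcal G_t]\to\mathbb E[U\mid\mathcal G_\infty]$ almost surely. If $U\in L^2$, the convergence also holds in $L^2$.
- *Uniform integrability.* The variables $\mathbb E[U\mid\mathcal G_t]$ are uniformly integrable. Hence, if $0\le W_t\le\mathbb E[U\mid\mathcal G_t]$ and $W_t\to0$ in probability, then $\mathbb EW_t\to0$.

**Prediction risk.** By dominated convergence, $z\mapsto f(z)$ is continuous from $\mathcal X$ to $L^2$. Conditional expectation is a contraction of $L^2$, so $z\mapsto\mathbb E[f(z)\mid\mathcal G]$ is also $L^2$-continuous for every $\sigma$-algebra $\mathcal G$. Define

$$
R(\mathcal G):=\int\bigl\|f(z)-\mathbb E[f(z)\mid\mathcal G]\bigr\|_2^2\,\nu(\mathrm dz)<\infty.
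$$

In particular, $R(\mathcal F_t)=\mathbb EV_t$.

**The expected gain.** Let $\varphi$ be the density of $\mathcal N(0,\xi^2)$. By Bayes' formula, definition (1) reads

$$
\Delta_t(x)=V_t-\iiint\bigl(g(z)-m_t(z;x,u)\bigr)^2\,\varphi(u-g(x))\,\mathrm du\,\Pi_t^f(\mathrm dg)\,\nu(\mathrm dz),
$$

where

$$
m_t(z;x,u):=\frac{\int g(z)\,\varphi(u-g(x))\,\Pi_t^f(\mathrm dg)}{\int\varphi(u-g(x))\,\Pi_t^f(\mathrm dg)}.
$$

These integrals show that $\Delta_t(x)$ is jointly measurable in the data and $x$.

Now let $a$ be an $\mathcal F_t$-measurable point. Let $y=f(a)+\varepsilon$, where $\varepsilon\sim\mathcal N(0,\xi^2)$ is independent of $(f,\mathcal F_t)$. Given $\mathcal F_t$, the pair $(f,y)$ has law $\varphi(u-g(a))\,\mathrm du\,\Pi_t^f(\mathrm dg)$. Thus $m_t(z;a,y)=\mathbb E[f(z)\mid\mathcal F_t,y]$, and taking expectations gives

$$
\mathbb E\,\Delta_t(a)=R(\mathcal F_t)-R\bigl(\mathcal F_t\vee\sigma(y)\bigr).
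\tag{S1}
$$

## B Proof of a General Version of Theorem 4.4

**Assumption B.1 (Correct Posterior).** The space $\mathcal X$, the response $f$, and the posteriors $\Pi_t^f$ are as in Appendix A. The finite measure $\nu$ has full support.

**Theorem B.2.** *If Assumptions 3.1, 4.1, and B.1 hold, then with probability one,*

$$
\bigl\|s_t^2+(\mu_t-f)^2\bigr\|_\infty\le\int\|g-f\|_\infty^2\,\Pi_t^f(\mathrm dg)\longrightarrow0.
$$

This statement also contains the general Theorem B.3 of Ozaki et al. Both lemmas below assume the hypotheses of Theorem B.2.

**Lemma B.3.** *For every $x\in\mathcal X$, we have $\mathbb E\,\Delta_t(x)\to0$.*

*Proof.* Since $\mathcal F_{t+1}=\mathcal F_t\vee\sigma(y_{t+1})$, equation (S1) gives

$$
\mathbb E\,\Delta_t(x_{t+1})=R(\mathcal F_t)-R(\mathcal F_{t+1}).
$$

These nonnegative terms have sum at most $R(\mathcal F_0)$, so they tend to zero. Therefore

$$
0\le\Delta_t(x)\le\Delta_t(x_{t+1})+\eta_t\longrightarrow0\quad\text{in probability}.
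$$

Moreover, $\Delta_t(x)\le V_t\le\nu(\mathcal X)\,\mathbb E[\|f\|_\infty^2\mid\mathcal F_t]$. Uniform integrability gives the claim. $\square$

**Lemma B.4.** *For every $x\in\mathcal X$, we have $f(x)=\mathbb E[f(x)\mid\mathcal F_\infty]$ almost surely.*

*Proof.* On a product extension of the probability space, take one variable $\varepsilon\sim\mathcal N(0,\xi^2)$ independent of $(f,\mathcal F_\infty)$. Put $y:=f(x)+\varepsilon$. For $0\le t\le\infty$, define

$$
\mathcal G_t:=\mathcal F_t\vee\sigma(y),\qquad
D_t(z):=\bigl\|\mathbb E[f(z)\mid\mathcal G_t]-\mathbb E[f(z)\mid\mathcal F_t]\bigr\|_2^2.
$$

For finite $t$, equation (S1) and the Pythagorean theorem give $\int D_t\,\mathrm d\nu=\mathbb E\,\Delta_t(x)$.

Because $y$ does not depend on $t$, the sequence $(\mathcal G_t)$ is a filtration that generates $\mathcal G_\infty$. Lévy's theorem in $L^2$ therefore gives $D_t(z)\to D_\infty(z)$ for every $z$. By Fatou's lemma and Lemma B.3, $\int D_\infty\,\mathrm d\nu=0$. The function $D_\infty$ is nonnegative and continuous, and $\nu$ has full support. Hence $D_\infty(x)=0$, that is,

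$$
m:=\mathbb E[f(x)\mid\mathcal F_\infty]=\mathbb E[f(x)\mid\mathcal G_\infty]\quad\text{almost surely}.
$$

The residual $r:=f(x)-m$ is thus orthogonal to every square-integrable $\mathcal G_\infty$-measurable variable. One such variable is $y-m=r+\varepsilon$. Since $\varepsilon$ is centered and independent of $r$,

$$
0=\mathbb E[r(r+\varepsilon)]=\mathbb E[r^2].\qquad\square
$$

*Proof of Theorem B.2.* For $h\in C(\mathcal X)$, put

$$
\rho_t(h):=\Bigl(\int\|g-h\|_\infty^2\,\Pi_t^f(\mathrm dg)\Bigr)^{1/2}.
$$

Fix a deterministic $h$. The norm $\|f-h\|_\infty$ is a supremum over a countable dense subset of $\mathcal X$. By Lemma B.4, it almost surely equals an $\mathcal F_\infty$-measurable variable. Lévy's theorem gives

$$
\rho_t(h)^2=\mathbb E\bigl[\|f-h\|_\infty^2\mid\mathcal F_t\bigr]\longrightarrow\|f-h\|_\infty^2\quad\text{almost surely}.
$$

With probability one, this holds for all $h$ in a countable dense set $H\subset C(\mathcal X)$. Fix a sample point in this event. For each $h\in H$, Minkowski's inequality gives

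$$
\rho_t(f)\le\rho_t(h)+\|f-h\|_\infty\longrightarrow2\|f-h\|_\infty.
$$

Since $H$ is dense, $\rho_t(f)\to0$. Finally, for every $x\in\mathcal X$,

$$
s_t^2(x)+\bigl(\mu_t(x)-f(x)\bigr)^2=\int\bigl(g(x)-f(x)\bigr)^2\,\Pi_t^f(\mathrm dg)\le\rho_t(f)^2.\qquad\square
$$

## C Proof of Theorem 4.4

On each $\mathcal X_p$, the function $f_\theta$ is a finite composition of continuous maps. Thus $f_\theta\in C(\mathcal X)$. By Assumptions 4.2 and 4.3, $f$ almost surely equals the square-integrable random element $f_{\boldsymbol\theta}$ of $C(\mathcal X)$. For every Borel set $B\subset C(\mathcal X)$,

$$
\Pi_t(\{\theta:f_\theta\in B\})=\mathbb P(f_{\boldsymbol\theta}\in B\mid\mathcal F_t)\quad\text{almost surely}.
$$

We may therefore take $\Pi_t^f$ to be the image of $\Pi_t$ under $\theta\mapsto f_\theta$. The moments and the gain depend on $\theta$ only through $f_\theta$, so they agree with those of Appendix A. Assumption B.1 holds, and Theorem B.2 gives both limits. $\square$

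## D Uniform Consistency for the IVR Lower Bound

**Proposition D.1.** *Theorems 4.4 and B.2 remain true if $\Delta_t$ in Assumption 4.1 is replaced by*

$$
\underline\Delta_t(x):=\int\frac{k_t(x,z)^2}{s_t^2(x)+\xi^2}\,\nu(\mathrm dz).
$$

*Proof.* Only the conclusion of Lemma B.4 needs a new proof.

We first rederive the bound $\underline\Delta_t\le\Delta_t$ of Ozaki et al. In the hypothetical experiment, $y^x$ has variance $s_t^2(x)+\xi^2$. Its covariance with the updated mean $m_t(z;x,y^x)$ is $k_t(x,z)$. The Cauchy–Schwarz inequality and the law of total variance give

$$
0\le\underline\Delta_t(x)\le\int\operatorname{Var}_{t,x}\bigl(m_t(z;x,y^x)\bigr)\,\nu(\mathrm dz)=\Delta_t(x).
$$

Fix $x$. The selection rule now gives $\underline\Delta_t(x)\le\Delta_t(x_{t+1})+\eta_t$, and we also have $\underline\Delta_t(x)\le V_t$. The proof of Lemma B.3 therefore shows that $\mathbb E\,\underline\Delta_t(x)\to0$. By Tonelli's theorem and Fatou's lemma,

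$$
\liminf_{t\to\infty}\mathbb E\,\frac{k_t(x,z)^2}{s_t^2(x)+\xi^2}=0\quad\text{for $\nu$-almost every }z.
$$

Fix such a $z$. By Lévy's theorem, almost surely, $s_t^2(x)$ has a finite limit and $k_t(x,z)\to\operatorname{Cov}(f(x),f(z)\mid\mathcal F_\infty)$. Fatou's lemma shows that this conditional covariance is almost surely zero. Its expectation is $\mathbb E[rf(z)]$, where $r:=f(x)-\mathbb E[f(x)\mid\mathcal F_\infty]$.

The continuous function $z\mapsto\mathbb E[rf(z)]$ thus vanishes $\nu$-almost everywhere, and hence everywhere. Taking $z=x$ gives $\mathbb E[r^2]=0$. $\square$
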